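# On the Global Optimality of Distributed Gradient Methods for Nonconvex Finite-Sum Optimization under Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time distributed gradient method with a uniform communication delay $\tau$ and consensus gain $\beta$. We ask whether the delay can improve the point it finds on a nonconvex problem, and show that a large product $\beta\tau$ makes the method a global optimizer, on any network and without noise or function values. For every smooth objective, a prescribed increasing stepsize makes the average objective value over one delay period nearly as small as the value at the best point of the initial history, within time $\beta^2\tau^3$. For submodular objectives, which include all functions of one variable, a constant stepsize confines every node between two nearly optimal points. The best accuracy obtainable in this way is of exact order $(\beta\tau)^{-2/3}$.

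## 1. Introduction

Many problems in learning and estimation ask a network of processors to minimize a sum of functions, each known to one processor. Messages take time to arrive, and this delay is normally treated as a cost. For convex objectives, Doan, Beck and Srikant [1] proved that the distributed gradient method tolerates any uniform delay $\tau$, with an error bound proportional to $\tau^3$. They keep the product of gain and delay bounded. Their method is initialized with a whole function on $[-\tau,0]$, whose choice does not affect the limiting objective value.

Without convexity, the main issue is which local minimum is found. Three approaches are relevant here.

1. *Local methods.* Consensus-based gradient methods converge to stationary points and typically avoid saddle points [2, 3]. These results do not distinguish good local minima from bad ones.
2. *Distributed annealing.* Injected noise gives convergence in probability to the global minima [4]. The cooling is logarithmic, so reaching temperature $\epsilon$ takes time at least exponential in $1/\epsilon$.
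3. *Delay-induced instability.* Janson and Marsden [5] delay the argument of the gradient to make the trajectory wander between wells. Their proposal rests on bifurcation analysis and simulations.

We ask whether the communication delay already present in the algorithm of [1] can do the work of annealing.

**Main Contributions.** We show that it can. Theorem 1 treats arbitrary smooth objectives. In fixed dimension it gives global accuracy $\epsilon$ after $\exp(O(\ln^2(1/\epsilon)))$ delay periods. Theorem 2 gives bounds polynomial in all parameters for submodular objectives, and Theorem 3 shows that its dependence on stepsize, gain and delay is sharp. Theorem 4 gives exact convergence to the global minimizer with the stepsize $1/\sqrt t$ of [1]. We know of no earlier global optimality guarantee that is produced by communication delay.

Several ingredients have precedents. The correspondence between long delays and spatially extended systems is described in [6]. Moving fronts and coarsening in scalar bistable delay systems are studied in [7, 8]. In reaction–diffusion equations, the invasion of a higher well by a lower one is classical [9, 10, 11]. We borrow sliding barriers and weighted energies from that literature, and Lemma 1 is related to the energy of Giga and Kohn [12]. The closest earlier result to Theorem 2 is threshold saturation for spatially coupled monotone recursions [13, 14]. It uses a pinned boundary and an exact potential, neither of which is available here. Submodular functions can also be minimized efficiently by convex relaxation [15], and we claim no improvement over such special-purpose methods.

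Sections 2 and 3 give the problem and the algorithm. Section 4 states the results, Section 5 gives examples, Section 6 contains the proofs, and Section 7 concludes. Diminishing stepsizes are treated in the Appendix.

**Notation.** Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are taken coordinatewise. The index $l$ denotes a coordinate. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. Problem Formulation

A network of $n\ge1$ nodes must minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{over }x\in\mathcal X,$$
where only node $i$ knows $f_i$. The optimal value is $f^*$. Each result uses one of the next two assumptions. Their constants can be normalized to one by rescaling the stepsize.

**Assumption 1 (smooth case).** $\mathcal X=\mathbb R^d$, and each $\nabla f_i$ is bounded by $1$ and $1$-Lipschitz in the Euclidean norm.

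**Assumption 2 (submodular case).** $\mathcal X=[0,1]^d$, each $\nabla f_i$ is bounded by $1$ and $1$-Lipschitz in the maximum norm, and
$$f_i(x\wedge y)+f_i(x\vee y)\le f_i(x)+f_i(y).$$

The last inequality is automatic when $d=1$, the case treated in the main text of [1]. Under Assumption 2, let $p(\xi)$ denote any global minimizer of $f(x)-\xi\mathbf 1^Tx$.

**Proposition 1.** *Let Assumption 2 hold.*

*(a) $f(p(\xi))\le f^*+d|\xi|$, and $p(\xi)\le p(\xi')$ whenever $\xi<\xi'$.*

*(b) If $x,u\in\mathcal X$, $x\le u+\varepsilon\mathbf 1$ and $x_l\ge u_l-\varepsilon$, then $\partial_lf_i(x)\ge\partial_lf_i(u)-\varepsilon$.*

*Proof.* (a) The first claim is immediate. The second is due to Topkis [16]. Write $p=p(\xi)$ and $p'=p(\xi')$, compare them with $p\wedge p'$ and $p\vee p'$ respectively, and add. This gives $(\xi-\xi')\mathbf 1^T(p-p')^+\ge0$.

(b) Let $y$ equal $x\vee u$, except that $y_l=x_l$. Submodularity gives $\partial_lf_i(x)\ge\partial_lf_i(y)$, and $\|y-u\|_\infty\le\varepsilon$. ∎

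## 3. Distributed Gradient Methods under Communication Delays

We use the algorithm of [1], without its upper bound on the gain.

> **Algorithm 1.** Node $i$ starts from a continuous history $x_i(t)=\phi_i(t)\in\mathcal X$, $t\in[-\tau,0]$. For $t\ge0$,
> $$\dot x_i(t)=\mathcal P_{\mathcal T_{\mathcal X}(x_i(t))}\Big[-\beta x_i(t)+\beta\sum_{j=1}^na_{ij}x_j(t-\tau)-\alpha(t)\nabla f_i(x_i(t))\Big].$$

The projection is onto the tangent cone, and the stepsize $\alpha(t)>0$ is continuous. The method of steps gives a unique locally Lipschitz solution.

**Assumption 3.** $A=[a_{ij}]$ is doubly stochastic, irreducible and aperiodic.

This is assumed throughout. With $\Pi=\frac1n\mathbf 1\mathbf 1^T$, the network enters only through
$$\chi=\max\Big\{1,\ \sum_{k\ge0}\|A^k-\Pi\|_\infty\Big\},$$
where the norm is the largest absolute row sum. If the second singular value $\sigma_2$ of $A$ is less than $1$, then $\chi=O(\ln(2n)/(1-\sigma_2))$. We write
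$$r=\beta\tau,\qquad P=r+1.$$
For a given delay, $r$ can be made large by raising the gain.

## 4. Convergence Results

When $r$ is large, the trajectory nearly repeats with period $\tau'=\tau+1/\beta$. Let $s$ be the position within a period and let $\theta=\beta t/P^3$ be a slow time. The trajectory is then described by
$$u_\theta=\tfrac12u_{ss}-\Lambda(\theta)\nabla f(u)+e,\tag{1}$$
where $\Lambda=P^2\alpha/\beta$ and $e$ is a small residual. Put $\rho_B(s)=\frac B2e^{-B|s|}$ and define the local energy
$$E_B(\sigma,\theta)=\int_{\mathbb R}\rho_B(s-\sigma)\Big(f(u)+\frac{\|u_s\|_2^2}{4\Lambda(\theta)}\Big)ds .$$
The next lemma says that an increasing stepsize lets low energy be carried from one position to another, whatever the shape of $f$.

**Lemma 1.** *Let Assumption 1 hold. Let $u$ be a bounded solution of (1) on $\mathbb R\times[0,1]$, with Lipschitz initial data, bounded $e$, and positive Lipschitz $\Lambda$. Let $\sigma(\theta)$ be affine with $|\sigma'|\le B/2$. For almost every $\theta$ at which $\Lambda'\ge2B^2\Lambda$,*
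$$\frac d{d\theta}E_B(\sigma(\theta),\theta)\le\frac1{2\Lambda}\int\rho_B(s-\sigma(\theta))\,\|e\|_2^2\,ds .$$

This suggests the following schedule. Given $D\ge1$ and $\epsilon\in(0,\frac12]$, set
$$J=\lceil\log_2(D/\epsilon)\rceil,\quad M=10J,\quad B_j=2^{J-j}M,\quad\theta_0=0,\quad\theta_{j+1}=\theta_j+2M/B_j^2$$
for $0\le j\le J$. Then $\Theta:=\theta_{J+1}<1/3$. Let $\Lambda(0)=B_0^2$, let $\Lambda'=2B_j^2\Lambda$ on $(\theta_j,\theta_{j+1})$, and keep $\Lambda$ constant after $\Theta$. The stepsize is
$$\alpha(t)=\beta P^{-2}\Lambda(\beta t/P^3).\tag{2}$$
It does not depend on the objective or on the network.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold. Let $\phi_i(t)=\psi(t/\tau)$ for all $i$, where $\psi:\mathbb R\to\mathbb R^d$ is $1$-periodic and $D$-Lipschitz. Use the stepsize (2), and suppose that*
$$\beta\tau\ge\chi^2\exp\big(C_0\ln^2(D/\epsilon)\big).$$
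*Then, with $T=\lceil\Theta P^2\rceil\tau'\le\beta^2\tau^3$, every node satisfies*
$$\frac1{\tau'}\int_T^{T+\tau'}f(x_i(t))\,dt\le\min_s f(\psi(s))+\epsilon .$$

*Sketch of Proof.* Start with a narrow weight at the best point of $\psi$. Lemma 1 moves the weight at almost no cost, and averaging its translates doubles its width. After $J$ doublings the translates cover a whole period. See Section 6.2.

For submodular objectives the history need not pass near a good point. We call the histories *sweeping* if $[-\tau,0]$ contains two intervals of length $\tau/4$ such that all $\phi_i$ equal $\mathbf 0$ on one and $\mathbf 1$ on the other.

**Theorem 2.** *Let Assumption 2 hold, let the histories be sweeping, and let $\alpha$ be constant. Suppose that*
$$\delta:=\max\Big\{\frac{256\,d}{\alpha\beta\tau^2},\ 100\chi\sqrt{\alpha/\beta}\Big\}\le1 .$$
*Then for all $i$ and all $t\ge30\,\delta^{-1}\beta\tau^2\sqrt{\beta/\alpha}$,*
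$$p(-\delta)-\delta^2\mathbf 1\le x_i(t)\le p(\delta)+\delta^2\mathbf 1 .\tag{3}$$
*The stepsize that balances the two terms gives $\delta\le137\,(d\chi^2)^{1/3}(\beta\tau)^{-2/3}$.*

*Sketch of Proof.* We construct a valley-shaped upper barrier with bottom $p(\delta)$. If it lies above the trajectory in one period, then all its small shifts lie above the trajectory in the next. The shifts accumulate until they cover all times. See Section 6.3.

Both $p(-\delta)$ and $p(\delta)$ are within $d\delta$ of the optimal value. If the global minimizer is unique, both tend to it as $\delta\to0$. Neither term of $\delta$ can be improved.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $d=1$, let $\alpha\le\beta$ be constant, and let all nodes share one sweeping history. Put*
$$\delta_0=c_0\min\Big\{1,\ \frac1{\alpha\beta\tau^2}+\sqrt{\alpha/\beta}\Big\}.$$
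*There is a function $f=f_1=\dots=f_n$ satisfying Assumption 2 such that, for all large $t$, every $x_i(t)$ is at distance at least $c_0$ from the convex hull of $\{f\le f^*+\delta_0\}$. In particular, no such stepsize improves on the order $(\beta\tau)^{-2/3}$.*

*Sketch of Proof.* With a small stepsize, the history is averaged out before the gradient acts. With a larger one, fronts between different wells drift at different speeds, because the dynamics average only over the past. This drift can eliminate the best well. See Section 6.4.

Finally we return to the stepsize of [1]. A point $z\in[0,1]^d$ is *stationary* if $\partial_lf(z)\le0$ whenever $z_l>0$, and $\partial_lf(z)\ge0$ whenever $z_l<1$.

**Theorem 4.** *Let Assumption 2 hold. Suppose that $f$ has a unique global minimizer $x^*$, isolated among the stationary points. Let $\phi_i(t)=\psi_i(t/\tau)$ for fixed continuous $\psi_i:[-1,0]\to\mathcal X$, whose average $\bar\psi$ satisfies $\bar\psi(s^-)\le x^*\le\bar\psi(s^+)$ for some $s^\pm$. Fix any $\beta>0$ and let $\alpha(t)=\min\{1,t^{-1/2}\}$. Then for every sufficiently large $\tau$, all $x_i(t)$ converge to $x^*$.*

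**Remark.** Near ties between distant wells can make the box in (3) large. A random tilt handles this. Draw $\xi$ uniformly from $[0,\sqrt\delta]$ and run the method on $\frac12(f_i-\xi\mathbf 1^Tx)$. Then (3) and Proposition 1(a) give
$$f(x_i(t))\le f^*+d\xi+\mathbf 1^T\big(p(\xi+2\delta)-p(\xi-2\delta)\big)+d\delta^2.$$
Since $\mathbf 1^Tp$ is nondecreasing with values in $[0,d]$, we get $\mathbb Ef(x_i(t))\le f^*+6d\sqrt\delta$.

## 5. Examples

These examples are analytical. We report no simulations.

**Global search.** Under Assumption 1, suppose that a global minimizer lies in $[0,1]^d$. Let $\psi$ be a closed curve through a grid of mesh at most $\sqrt{\epsilon/d}$. Then $\min f\circ\psi\le f^*+\epsilon$, and we can take $\ln(D/\epsilon)=O(d\ln(d/\epsilon))$. By Theorem 1, the estimate at a uniformly random time in $[T,T+\tau']$ has expected error at most $2\epsilon$, with
$$\beta\tau=\chi^2\exp\big(O(d^2\ln^2(d/\epsilon))\big).$$

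An exponent growing with $d$ is unavoidable on this time scale. Let $d\ge2$ and $r\ge1$, with a common history in the cube. For $f_i\equiv0$ the trajectory has speed at most $\beta\sqrt d$. Up to time $O(\beta^2\tau^3)$ it therefore misses a ball in the cube of radius $a\asymp_d r^{-3/(d-1)}$. A well of depth $ca^2$ placed there goes undetected. Hence accuracy $\epsilon$ requires $r\gtrsim_d\epsilon^{-(d-1)/6}$.

**Set functions.** Let node $i$ hold a submodular set function on $d$ elements with values in $[-N,N]$, such as a cut function with terminal weights. Suppose that the average has a unique minimizing set, with gap $\Delta$ to the next value. Let $f_i$ be the multilinear extension divided by $4Nd$, so that Assumption 2 holds.

For $\delta=\Delta/(8Nd^2)$, both $p(\pm\delta)$ equal the indicator of the optimal set. Thus $\beta\tau=O(\chi d^{7/2}(N/\Delta)^{3/2})$ suffices for every node to find this set by rounding, after polynomially many periods. The history only needs to run along the diagonal of the cube.

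## 6. Proofs of Main Results

From now on time is measured in units of $1/\beta$. The delay becomes $r$, the stepsize becomes $\eta(t)=\alpha(t/\beta)/\beta$, and the velocity before projection is
$$v_i(t)=-x_i(t)+\sum_ja_{ij}x_j(t-r)-\eta(t)\nabla f_i(x_i(t)).$$
Let $\Gamma_k$ denote the partial sums of independent exponential variables of mean one. We will use the following estimate: if $y=0$ on $[-r,0]$, then
$$\|\dot y(t)+y(t)-y(t-r)\|_2\le a\ \text{ for }t\ge0\quad\Longrightarrow\quad\|y(t)\|_2\le a(t+r)/P.\tag{4}$$
Indeed, the bound solves the scalar equation with constant forcing $a$, and that equation preserves order.

### 6.1 Proof of Lemma 1

Put $w(s,\theta)=u(s+\sigma(\theta),\theta)$ and $\rho=\rho_B$, and shift $e$ in the same way. By $L^2$ regularity for the heat equation, $w_\theta$ and $w_{ss}$ are square integrable against $\rho$, and the energy is absolutely continuous. Integration by parts gives
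$$\frac{dE_B}{d\theta}=-\frac1\Lambda\int\rho\Big[\Big(\tfrac12w_{ss}-\Lambda\nabla f(w)+\frac{\rho'}{2\rho}w_s\Big)^Tw_\theta+\frac{\Lambda'}{4\Lambda}\|w_s\|_2^2\Big]ds .$$
By (1), the vector in parentheses equals $w_\theta-e-mw_s$, where $m=\sigma'-\rho'/(2\rho)$ satisfies $|m|\le B$. Completing the square,
$$(w_\theta-e-mw_s)^Tw_\theta\ge-\tfrac14\|e+mw_s\|_2^2\ge-\tfrac12\|e\|_2^2-\tfrac12B^2\|w_s\|_2^2 .$$
The last term is absorbed because $\Lambda'/(4\Lambda)\ge B^2/2$. ∎

### 6.2 Proof of Theorem 1

Norms in this subsection are Euclidean. Put
$$\bar\Lambda=\Lambda(\Theta)=B_0^2e^{4M(J+1)},\qquad\kappa=\chi\bar\Lambda^2/\sqrt P.$$
Then $D\le\bar\Lambda\le e^{CJ^2}$ and $\Lambda'\le2\bar\Lambda^2$. Extend $x_i(t)=\psi(t/r)$ to all $t\le0$.

**Lemma 2.** *There is a solution $u$ of (1) as in Lemma 1, with $u(\cdot,0)=\psi$, such that*

*(a) $\|x_i((k+s)P)-u(s,\theta)\|\le C\kappa(1+|s|)$ for all integers $0\le k\le P^2$ with $|\theta-k/P^2|\le2/P^2$;*

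*(b) $\|e(s,\theta)\|\le C\kappa(1+|s|)+\bar\Lambda\,1_{\{\theta\le1/P\}}$.*

*Proof.* The network average $\bar x$ satisfies
$$\dot{\bar x}(t)=\bar x(t-r)-\bar x(t)-g(t)\quad\text{on }\mathbb R,$$
where $g(t)=-\psi'(t/r)/r$ for $t<0$ and $g(t)=\frac{\eta(t)}n\sum_i\nabla f_i(x_i(t))$ for $t\ge0$. Variation of constants gives $\bar x(t)=\mathbb E[\bar x(t-r-\Gamma_1)-g(t-\Gamma_1)]$. With $Z_j=(j-\Gamma_j)/P$, iteration yields
$$\bar x((k+s)P)=\mathbb E\,\bar x((s+Z_k)P)-\sum_{j=1}^k\mathbb E\,g\big((k-j+1+s+Z_j-1/P)P\big).\tag{5}$$
In the same expansion for the deviations $x_i-\bar x$, the history vanishes and the $j$th forcing term is multiplied by $A^{j-1}-\Pi$. Hence
$$\|x_i-\bar x\|\le\chi\bar\Lambda/P^2.\tag{6}$$

We drive the heat equation with the actual gradients. Let $G_m(s)=P^2g((m+s)P)1_{\{m+s\ge0\}}$, so that $\|G_m\|\le\bar\Lambda$. Let $u$ solve
$$u_\theta=\tfrac12u_{ss}-G_{\lceil\theta P^2\rceil}(s),\qquad u(\cdot,0)=\psi.$$
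With $N_a$ a centered Gaussian of variance $a$,
$$u(s,k/P^2)=\mathbb E\,\psi(s+N_{k/P^2})-\sum_{j=1}^k\int_{(j-1)/P^2}^{j/P^2}\mathbb E\,G_{k-j+1}(s+N_a)\,da.\tag{7}$$

The total variation distance between $(\Gamma_j-j)/\sqrt j$ and $N_1$ is at most $C/\sqrt j$ [17]. The same bound follows for the distance from either $Z_j$ or $Z_j-1/P$ to $N_a$, when $aP^2\in[j-1,j]$. The difference between (5) and (7) has four parts.

- Apply (4) to $\bar x(t)-\psi(t/r)$, and use $\|\psi(sP/r)-\psi(s)\|\le D|s|/r$. This gives $\|\bar x(sP)-\psi(s)\|\le C\bar\Lambda(1+|s|)/P$. Since $\mathbb E|Z_k|\le1$, replacing the first term of (5) by $\mathbb E\psi(s+Z_k)$ costs at most $C\bar\Lambda(1+|s|)/P$.
- Replacing $Z_k$ there by $N_{k/P^2}$ costs at most $CD\min\{k^{-1/2},\sqrt k/P\}\le CD/\sqrt P$.
- At most $1+|s|+\max_{j\le k}|Z_j|$ arguments of $g$ in (5) are negative. By Doob's inequality they contribute at most $CD(1+|s|)/P$.
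- The other forcing terms differ from those of (7) by at most $C\bar\Lambda P^{-2}\sum_{j\le k}j^{-1/2}\le C\bar\Lambda/P$.

The heat kernel also gives $\|u_s\|\le C\bar\Lambda$, and hence $\|u(s,\theta)-u(s,\theta')\|\le C\bar\Lambda|\theta-\theta'|^{1/2}$. Together with (6), this proves (a).

For (b), let $m=\lceil\theta P^2\rceil$, so that $e=\Lambda(\theta)\nabla f(u)-G_m(s)$. If $m+s\ge0$, use (a), the Lipschitz continuity of the gradients, and
$$|\Lambda(\theta)-\Lambda((m+s)/P^2)|\le2\bar\Lambda^2(1+|s|)/P^2.$$
If $m+s<0$, then $\|e\|\le\bar\Lambda$, and either $\theta\le1/P$ or $|s|>P$. ∎

*Proof of Theorem 1.* Subtract a constant so that $\min f\circ\psi=f(\psi(s_0))=0$, with $s_0\in[0,1]$. We have $\Lambda'\ge2B_j^2\Lambda$ almost everywhere on $[0,\theta_{j+1}]$. For $0\le\theta\le\theta'\le\theta_{j+1}$ and $|\hat\sigma-\sigma|\le B_j(\theta'-\theta)/2$, Lemmas 1 and 2(b) therefore give
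$$E_{B_j}(\hat\sigma,\theta')\le E_{B_j}(\sigma,\theta)+C\kappa^2(1+\sigma^2+\hat\sigma^2).$$
Let $a_j=\max\{0,E_{B_j}(s_0,\theta_j)\}$. Then $a_0\le D/B_0+D^2/(4B_0^2)\le\epsilon/5$. Also, $E_B(\sigma,0)\le D$ for all $B$ and $\sigma$. Using first a moving center and then a fixed one, we obtain
$$E_{B_j}(\sigma,\theta_{j+1})\le\begin{cases}a_j+C\kappa^2,&|\sigma-s_0|\le M/B_j,\\ D+C\kappa^2(1+\sigma^2),&\text{all }\sigma.\end{cases}\tag{8}$$

Fourier transformation shows that $\rho_{B/2}=\frac14\rho_B+\frac34\rho_B*\rho_{B/2}$. Thus $E_{B_{j+1}}(s_0,\theta_{j+1})$ is an average of the left side of (8) over $\sigma$. This average has bounded second moment and gives mass at most $e^{-M/2}$ to $|\sigma-s_0|>M/B_j$. It follows that
$$a_{j+1}\le a_j+De^{-5J}+C\kappa^2.$$
We have $JDe^{-5J}\le\epsilon/20$ and $M/B_J=1$. One more application of (8) gives
$$E_M(\sigma,\Theta)\le\epsilon/4+CJ\kappa^2\qquad\text{for all }\sigma\in[0,1].$$

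Let $k=\lceil\Theta P^2\rceil$ and $\Phi(s)=f(x_i((k+s)P))$, and let $Y$ have density $\rho_M$. Drop the term $\|u_s\|^2$, apply Lemma 2(a), and integrate over $\sigma$:
$$\mathbb E\int_Y^{Y+1}\Phi(s)\,ds\le\epsilon/4+CJ\kappa^2+C\kappa .$$
Lemma 2(a) for $k$ and $k+1$ gives $|\Phi(s+1)-\Phi(s)|\le C\kappa(1+|s|)$. So the left side differs from $\int_0^1\Phi$ by at most $C\kappa$. For a large enough $C_0$, we conclude that $\int_0^1\Phi\le\epsilon$. ∎

### 6.3 Proof of Theorem 2

Norms in this subsection are maximum norms. The reflection $x\mapsto\mathbf 1-x$ preserves Assumption 2, so it suffices to prove upper bounds. Fix $\delta\in(0,1]$ and write $p=p(\delta)$.

We use a *contact principle*. Suppose that $x_{il}<b$ just before a time $t>0$, and that $x_{il}(t)=b(t)>0$. The projection cannot increase the velocity of a positive coordinate, so
$$D_-b(t)\le v_{il}(t),\tag{9}$$
where $D_-$ is the lower left derivative.

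The differences between the $f_i$ are removed by the standard Poisson equation corrector
$$w_i(u)=-\sum_{k\ge0}\sum_j(A^k-\Pi)_{ij}\nabla f_j(u).$$
It is bounded by $\chi$, is $\chi$-Lipschitz, and satisfies
$$\sum_ja_{ij}w_j(u)-w_i(u)-\nabla f_i(u)=-\nabla f(u).\tag{10}$$

**Lemma 3.** *Let $R=2\sqrt{d/\delta}$. There is a $2$-Lipschitz map $V:\mathbb R\to[p,\mathbf 1]$, of class $C^1$ on $(-R,R)$, with $V(0)=p$ and $V(z)=\mathbf 1$ for $|z|\ge R$. Whenever $h>0$ and $V_l(z)\le1-3h^2$, it satisfies*
$$V_l(z+h)\le V_l(z)+hV_l'(z)+h^2\big(\partial_lf(V(z))-\delta/2+2h\big).\tag{11}$$

*Proof.* Put $\tilde f(x)=f(x)-f(p)-\frac\delta2\mathbf 1^T(x-p)$. Global optimality of $p$ gives
$$\tilde f(x)\ge\tfrac\delta2\mathbf 1^T(x-p).\tag{12}$$
Minimize $\int_0^R\big(\frac14\|U'\|_2^2+\tilde f(U)\big)$ over locally $H^1$ paths in $[p,\mathbf 1]$ with $U=p$ on $(-\infty,0]$ and $U=\mathbf 1$ on $[R,\infty)$. The minimizers form a nonempty set that is compact in the uniform norm. Choose one with least $\int_0^R\mathbf 1^TU$.

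*Monotonicity.* For $a>0$, the path $U^a=U(\cdot+a)$ solves the translated problem. The paths $U\wedge U^a$ and $U\vee U^a$ are admissible for the original and translated problems respectively. By submodularity, their total cost on $[-a,R]$ is at most that of $U$ and $U^a$. Hence $U\wedge U^a$ is a minimizer, and the choice of $U$ forces $U\le U^a$.

*Regularity.* For $p_l<1$, let $(a_l,b_l)$ be the interval where $p_l<U_l<1$. Upward and downward variations give, in distributions,
$$U_l''\le2\partial_l\tilde f(U)\ \text{ on }(0,b_l),\qquad U_l''\ge2\partial_l\tilde f(U)\ \text{ on }(a_l,R).$$
The derivative could only jump up at $a_l>0$, or down at $b_l<R$, and these inequalities exclude both. So $U$ is $C^1$ and piecewise $C^2$ on $[0,R]$. Differentiation shows that $\frac14\|U'\|_2^2-\tilde f(U)$ is constant there, equal to $\frac14\|U'(0)\|_2^2$.

*Flat start.* Suppose that $U'(0)\ne0$. Then $S=\mathbf 1^T(U-p)$ is positive on $(0,R]$, and (12) gives $S'\ge\|U'\|_2\ge\sqrt{2\delta S}$. Hence $S(R)\ge\delta R^2/2=2d$, which is impossible. So $U'(0)=0$. Since $U_l''\le2$ and $U_l'(a_l)=0$, we also have $(U_l')^2\le4$.

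*The inequality.* Set $V(z)=U(|z|)$. Then $V_l''\le2\partial_l\tilde f(V)$ on the interval $\{V_l<1\}$. Define
$$\pi(s)=V_l(z)+sV_l'(z)+s^2\big(\partial_l\tilde f(V(z))+2h\big).$$
We have $V_l(z+s)\le\pi(s)$ on $[0,h]$, up to the first $s_1$ at which $V_l(z+s_1)=1$. If there is no such $s_1<h$, then (11) follows. Otherwise $\pi(s_1)-\pi(0)\ge3h^2$, so $\pi'\ge3h$ somewhere in $(0,s_1)$. As $\pi''\ge-3$, the function $\pi$ is nondecreasing on $[s_1,h]$. Thus $\pi(h)\ge1\ge V_l(z+h)$. ∎

**Lemma 4.** *Let $0<h\le\delta/(100\chi)$ and $0\le\mu\le\delta/40$, and put $L=R/h$ and $\nu=\delta h/30$. Suppose that all $x_i\le p+\mu\mathbf 1$ on an interval $[a,b]\subset[-r,\infty)$ of length at least $2L$. Suppose that $|\eta/h^2-1|\le\delta/10$ on $[a+r,\,b+k(r+2)]$, for an integer $k\ge1$. Then all $x_i\le p+(\mu+5\chi h^2)\mathbf 1$ on*
$$[\,a+L+k(P-\nu),\ b-L+k(P+\nu)\,].$$

*Proof.* For a center $s$, define
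$$y_i^s(t)=V(z)+h^2w_i(V(z))+(\mu+4\chi h^2)\mathbf 1,\qquad z=h(t-s).$$
Call $s$ *safe* if $x_i<y_i^s$ on $[-r,\infty)$ for all $i$. Since $y_i^s\ge V(z)+(\mu+3h^2)\mathbf 1$, every $s\in[a+L,b-L]$ is safe. At a safe center, $x_i(s)\le p+(\mu+5\chi h^2)\mathbf 1$. It therefore suffices to show, for $k$ successive steps, that if $s$ is safe then so is $s'=s+P+\nu'$ for every $|\nu'|\le\nu$.

Suppose not. Consider the first contact $x_{il}(t)=y_{il}^{s'}(t)$. It has $|t-s'|<L$, so $t>0$ and the stepsize hypothesis applies. Put $z=h(t-s')$ and $u=V(z)$. Contact implies $x_{il}(t)>0$ and $u_l\le1-3h^2$.

At time $t-r$ the previous barrier has profile value $\tilde u=V(z+h+h\nu')$, and $\|\tilde u-u\|\le3h$. Proposition 1(b), with $\varepsilon=\mu+5\chi h^2\le\delta/20$, gives
$$\eta(t)\,\partial_lf_i(x_i(t))\ge h^2\big(\partial_lf_i(u)-3\delta/20\big).$$
The safety of $s$ and (10) now yield
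$$v_{il}(t)\le\tilde u_l-u_l+h^2\big(-\partial_lf(u)+3\chi h+3\delta/20\big).$$
By (11) and $2h\nu\le h^2\delta/10$, it follows that
$$v_{il}(t)\le hV_l'(z)+h^2(5\chi h-\delta/4).$$
On the other hand, $D_-y_{il}^{s'}(t)\ge hV_l'(z)-2\chi h^3$. So (9) requires $7\chi h\ge\delta/4$, a contradiction. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $h=\sqrt{\alpha/\beta}$ and $\mu=0$ to the interval where the histories vanish. The definition of $\delta$ gives $2L\le r/4$, $r\ge1600$ and $5\chi h^2\le\delta^2$.

Let $s_0\le0$ be the midpoint of that interval. The upper bound in (3) holds on $s_0+[k(P-\nu),k(P+\nu)]$ for every $k$. Consecutive intervals overlap once $k\ge P/(2\nu)$, so they cover all $t\ge r^2/\nu$. Dividing by $\beta$ gives the stated time. ∎

### 6.4 Proof of Theorem 3

All nodes follow one scalar trajectory $x$. Put $h=\sqrt{\alpha/\beta}\le1$. We obtain the two terms of $\delta_0$ from separate examples.

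**(1) The term $(hr)^{-2}$.** Let $y$ solve $\dot y(t)=y(t-r)-y(t)$ with the given history, and set $y(t)=y(0)$ for $t<-r$. Then $0\le y\le1$, and $y(t)=\mathbb Ey(t-r-\Gamma_1)$ for $t\ge0$. Iterating,
$$|y(t)-\mathbb Ey(t-kr-\Gamma_k)|\le\Pr(kr+\Gamma_k>t)\le kP/t.$$
The density of $\Gamma_k$ is unimodal and at most $k^{-1/2}$. A shift by at most $r$ thus changes its law by at most $r/\sqrt k$ in total variation. With $k=\lceil1600P^2\rceil$ and $t_1=80kP$, the oscillation of $y$ on $[t_1,t_1+r]$ is at most $1/20$. After a reflection we may assume that $y(t_1)\ge1/2$.

Fix a smooth $F$ with $|F'|,|F''|\le1$, unique global minimizer $0$, and $F'(1/3)<0$. Let $f=\gamma F$, with $\gamma=c\min\{1,(hP)^{-2}\}$. The direction $x(t-r)-x(t)$ is feasible and projection is nonexpansive, so
$$|\dot x(t)+x(t)-x(t-r)|\le h^2\gamma.$$
By (4), for small $c$ we have $x\ge0.4$ on $[t_1,t_1+r]$. The reflected contact principle then keeps $x>1/3$ forever.

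For a small constant $c'$, the set $\{f\le f^*+c'\gamma\}$ lies in $[0,1/4]$. Since $h\le1$, we have $\gamma\ge\frac c4\min\{1,(hr)^{-2}\}$. This gives the first term.

**(2) The term $h$.** It suffices to treat $h\le h_0$, for a small absolute constant $h_0$. For larger $h$, take the example for $h_0$ and multiply it by $h_0^2/h^2$, which leaves the trajectory unchanged. We may also assume that $r\ge h^{-3/2}$, since otherwise part (1) already gives order $h$.

*(a) The objective.* Let $S(u)=\lambda|u(u-b)(1-u)|$ and $F=S^2/4$. Here $\lambda>0$ is small enough that $|F'|,|F''|\le\frac12$ on $[0,1]$ for all $b\in(0,1)$. For $I_1=[0,b]$ and $I_2=[b,1]$, define
$$m_j=\int_{I_j}S,\qquad\omega_j=-\frac1{3m_j}\int_{I_j}F''S=\frac1{6m_j}\int_{I_j}S\,(S')^2 .$$
As $b\to0$, the numbers $m_1,\omega_1$ tend to zero, while $m_2,\omega_2$ have positive limits. Fix $b$ so that
$$\omega_1<0.1\,\omega_2,\qquad m_1\omega_1+m_2\omega_2>0.95\,(m_1+m_2)\,\omega_2 .$$
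We build three fronts, each with an orientation $\sigma$, a speed $\omega$ and a top level $q$:

| Front | $\sigma$ | $\omega$ | $q$ |
|---|---|---|---|
| 1 | $+1$ | $0.1\,\omega_2$ | $b$ |
| 2 | $+1$ | $1.05\,\omega_2$ | $1$ |
| 3 | $-1$ | $0.95\,\omega_2$ | $1$ |

Put $Q=\sigma(\omega+F''/3)S$, so that $\int_{I_j}Q=\sigma m_j(\omega-\omega_j)$. For each front, $\int_u^qQ>0$ at every zero $u<q$ of $F$. Choose $\gamma\in(0,\frac12]$ so that these five integrals all exceed $4\gamma$, and set
$$f(u)=F(u)+\gamma hu.$$
Then $f^*=0$ and $\{f\le\gamma hb/4\}\subset[0,b/4]$. It remains to show that eventually $x\ge b/2$.

*(b) The profiles.* For each front, let $q_h=q-h^{2/3}$ and
$$\Phi(u)=F(u)-F(q_h)+h\int_u^{q_h}(Q-2\gamma).$$
For small $h$ we have three estimates on $[0,q_h]$:

- Near $q$, $\Phi'(u)\le-c(q-u)$, so $\Phi(u)\ge\frac c2\big((q-u)^2-h^{4/3}\big)$.
- Near any lower zero $u_0$ of $F$, $\Phi(u)\ge c(u-u_0)^2+\gamma h$.
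- Elsewhere, $\Phi\ge c$.

Hence $W:=\int_0^{q_h}du/(2\sqrt\Phi)=O(\ln(1/h))$.

Let $U$ solve $U''=2\Phi'(U)$ with $U(0)=q_h$ and $U'(0)=0$, using the same formulas slightly outside $[0,1]$. Then $U$ is even, increases on $[-W-2h,0]$, and vanishes at $-W$. On $[-W,0]$ we have $U'=2\sqrt{\Phi(U)}=S(U)+O(\sqrt h)$. On $[-W-2h,2h]$ we have $U'''=2F''(U)U'+O(h)$ almost everywhere.

Put $\ell=\sigma h(1+\omega h^2)$. For $z\in[-W,0]$, Taylor's formula gives
$$\begin{aligned}U(z+\ell)-U(z)-\sigma hU'(z)&=h^2\Phi'(U)+\sigma h^3\big(\omega+F''(U)/3\big)U'+O(h^4)\\&=h^2f'(U)+\gamma h^3+O(h^{7/2}).\end{aligned}$$
Let $\hat U$ equal $U$ on $[-W-2h,0]$, extended continuously by constants. It is nondecreasing, and $\hat U\ge U$ on $[-W-2h,2h]$. For small $h$, therefore,
$$\sigma h\hat U'(z)<\hat U(z+\ell)-\hat U(z)-h^2f'(\hat U(z))\qquad\text{whenever }\hat U(z)\ge0.\tag{13}$$
For $z>0$ this follows from the case $z=0$ by monotonicity.

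*(c) The comparison.* Let the history equal $1$ on $[a,a+r/4]$. Put $s_0^1=s_0^2=a+r/40$ and $s_0^3=s_0^2+r/5$. For front $m$, with its own $\sigma$, $\omega$ and $\hat U$, define
$$s_k^m=s_0^m+k(P+\omega h^2),\qquad Y_k^m(t)=\hat U\big(\sigma h(t-s_k^m)\big).$$
Let $K=\lceil r/(\omega_2h^2)\rceil$. For $k\le K$ we have $s_k^3-s_k^2\ge r/10-1\ge4$. Define
$$Y_k=\max\{Y_k^1,Y_k^2\}\ \text{ on }(-\infty,s_k^3],\qquad Y_k=Y_k^3\ \text{ on }[s_k^2,\infty).$$
Both expressions equal $1-h^{2/3}$ on the overlap.

We claim that $x>Y_k$ on $[-r,\infty)$ for all $k\le K$. For $k=0$ this holds because $W/h<r/40$. For $k\ge1$, the function $Y_k$ is negative on $[-r,0]$, so a first contact would occur at some $t>0$.

If $t$ is at or before the midpoint of $[s_k^2,s_k^3]$, the contact is with a front $m\in\{1,2\}$, and $t-r\le s_{k-1}^3$. Otherwise it is with front $m=3$, and $t-r\ge s_{k-1}^2$. In either case the induction hypothesis gives
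$$x(t-r)>Y_{k-1}^m(t-r)=\hat U(z+\ell),\qquad z=\sigma h(t-s_k^m).$$
Now (13) contradicts the reflected contact principle, which proves the claim.

Finally, $s_K^3-s_K^1\ge r$. So $x>b-h^{2/3}$ on a full delay interval. Since $f'(b-h^{2/3})<0$, this inequality persists forever. ∎

## 7. Concluding Remarks

A uniform communication delay, combined with a high gain, makes the distributed gradient method compare the wells of a nonconvex objective. For general smooth objectives, it nearly matches the best point of its initial history within a time cubic in the delay. For submodular objectives, it locates the global minimum with accuracy of exact order $(\beta\tau)^{-2/3}$.

Some gaps remain. Theorem 1 concerns the unconstrained method and one prescribed time window, and we do not know whether its quasi-polynomial bound can be made polynomial. Theorem 3 matches Theorem 2 in stepsize, gain and delay, but it does not address the dependence on $d$ and $\chi$. It would also be useful to know how much variation in the delays these results can tolerate.

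## Appendix. Extension to Diminishing Stepsizes

We prove Theorem 4. In rescaled time, $\eta(t)=(\beta t)^{-1/2}$ for $t\ge\beta$. Since $p(\pm\delta)\to x^*$, we can fix $\delta\in(0,1]$ so that $x^*$ is the only stationary point in the box $[p(-\delta)-\delta\mathbf 1,\ p(\delta)+\delta\mathbf 1]$. Write $p=p(\delta)\ge x^*$. Implied constants below may depend on everything except $r$.

**Step 1: an initial interval.** Projection changes the consensus velocity by no more than the gradient term does. Variation of constants therefore gives
$$x_i(t)=e^{-t}x_i(0)+\int_0^te^{-a}\Big[\sum_ja_{ij}x_j(t-r-a)+O(\eta(t-a))\Big]da .$$
By induction on $k$, as $r\to\infty$ we have $x_i(r(k+s))\to\sum_j(A^k)_{ij}\psi_j(s)$, locally uniformly for $s\in(-1,0)$. Take $k$ large and $s$ near $s^-$. For some fixed $\lambda\in(0,1)$ and all large $r$, we obtain $x_i\le p+\frac\delta{80}\mathbf 1$ for all $i$ on an interval of length $\lambda r$ that starts at some $a_0\ge80\chi r/\delta$.

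**Step 2: the interval grows.** Suppose that the current interval starts at $a_m$ and has length at most $r$. Apply Lemma 4 with
$$h_m=(\beta a_m)^{-1/4},\qquad k_m=\lceil\delta a_m/(20r)\rceil.$$
For large $r$, all times involved lie in $[a_m,(1+\delta/10)a_m]$, so the stepsize hypothesis holds. The new starting point satisfies
$$1+\delta/20\le a_{m+1}/a_m\le1+\delta/10.$$
The length loses $2R/h_m=O(a_m^{1/4})$ and gains $k_m\delta h_m/15=\Omega(a_m^{3/4}/r)$.

Over all stages with $a_m\le r^3$, the losses sum to $O(r^{3/4})$, and the increments $5\chi h_m^2$ sum to $O(r^{-1/2})$. So the other hypotheses of Lemma 4 remain valid. A stage with $a_m\in[r^3/2,r^3]$ gains $\Omega(r^{5/4})$. By that stage at the latest, we have an interval of length $r$ on which all $x_i\le p+\frac\delta{40}\mathbf 1$.

**Step 3: the bound persists.** Fix $u\in\mathcal X$ and consider the barriers $b(t)+\eta(t)w_{il}(u)$ for coordinate $l$, valid initially on an interval of length $r$. Suppose that a first contact occurs at $t\ge2r$, with $x_{il}(t)>0$, $x_i(t)\le u+\varepsilon\mathbf 1$ and $x_{il}(t)\ge u_l-\varepsilon$. For large $r$,
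$$\eta(t-r)-\eta(t)+|\dot\eta(t)|\le2r\eta(t)/t.$$
Hence (9), (10) and Proposition 1(b) give
$$\eta(t)\big(\partial_lf(u)-\varepsilon-2\chi r/t\big)\le b(t-r)-b(t)-D_-b(t).\tag{14}$$

Apply this to all coordinates at once, with $u=p$, $b=p_l+\delta/20$ and $\varepsilon=\delta/10$. For large $r$ these barriers hold strictly on the interval from Step 2. Contact requires $p_l<1$, and then $\partial_lf(p)\ge\delta$, which contradicts (14).

Define $q_l=\limsup_{t\to\infty}\max_ix_{il}(t)$. We have shown that
$$q\le q^+:=(p+\tfrac\delta{20}\mathbf 1)\wedge\mathbf 1.$$
By reflection, $q\ge p(-\delta)-\frac\delta{20}\mathbf 1$.

**Step 4: exact convergence.** We claim that $\partial_lf(q)\le0$ whenever $q_l>0$. Otherwise let $\kappa=\partial_lf(q)>0$, choose $0<\varepsilon<\min\{q_l,\kappa/4\}$, and put
$$b(t)=\max\Big\{q_l-\frac\varepsilon2,\ q_l+\frac\varepsilon2-\frac\kappa{4P}\int_{t_0}^t\eta\Big\}.$$
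Take $t_0\ge2r$ so large that, for all $t\ge t_0-r$, we have $x_i\le q+\frac\varepsilon4\mathbf 1$, $\chi\eta<\varepsilon/4$ and $2\chi r/t\le\kappa/4$.

At a first contact, use (14) with $u=q$. Its left side exceeds $\kappa\eta(t)/2$, while its right side is at most $\kappa\eta(t-r)/4<\kappa\eta(t)/2$. So no contact occurs. Since $\int^\infty\eta=\infty$, this gives $q_l\le q_l-\varepsilon/2$, a contradiction. The claim follows.

We also have $\partial_lf(q^+)\ge\delta-\delta/20>0$ whenever $q_l^+<1$. Let $z$ minimize $f$ over $[q,q^+]$.

- If $\partial_lf(z)>0$, then $z_l=q_l$. Submodularity gives $\partial_lf(q)>0$, so $z_l=0$.
- If $\partial_lf(z)<0$, then $z_l=q_l^+$. Submodularity gives $\partial_lf(q^+)<0$, so $z_l=1$.

Thus $z$ is stationary, and the choice of $\delta$ gives $z=x^*$. Hence $q\le x^*$. The reflected argument gives $\liminf_{t\to\infty}x_i(t)\ge x^*$ for every $i$, which completes the proof. ∎
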